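# The Bahadur representation of portfolio and regression quantiles for associated random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stationary associated sequence of random vectors whose covariances are $O(k^{-b})$. For $b>2$ and any family of projections with uniformly bounded densities, we prove the Bahadur representation on the probability scale, simultaneously for all these projections and all levels. The remainder is almost surely $O(n^{-\rho+\varepsilon})$ for every $\varepsilon>0$, where $\rho=\min\{1-\frac1b,\frac34-\frac1{4b}\}$. Neither the condition $b>2$ nor the exponent $\rho$ depends on the dimension, and neither can be improved. Under smoothness and moment conditions, the same rate holds for regression quantiles. The main tool is a new maximal inequality, which also gives the uniform central limit theorem for the corresponding half-spaces when $b>2$.

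## 1. Introduction

Consider a strictly stationary associated sequence $(X_n)_{n\ge1}$ of square integrable random vectors $X_n=(X_{n,1},\dots,X_{n,d})$, and put
$$r_k=\sum_{j,l=1}^d\mathrm{Cov}(X_{1,j},X_{k+1,l}),\qquad k\ge1 .$$
For $v\in\mathbb R^d$, write $F_v$ for the distribution function of $\langle v,X_1\rangle$ and
$$F_{n,v}(t)=\frac1n\sum_{i=1}^n\mathbf 1\{\langle v,X_i\rangle\le t\}.$$
For $0<p<1$, the true and sample quantiles are $\xi(v,p)=\inf\{t:F_v(t)\ge p\}$ and $\xi_n(v,p)=\inf\{t:F_{n,v}(t)\ge p\}$. The Bahadur remainder on the probability scale is
$$R_n(v,p)=\big(F_v(\xi_n(v,p))-p\big)+\big(F_{n,v}(\xi(v,p))-p\big).$$

For independent real observations, Bahadur [3] and Kiefer [14] showed that this remainder has order $n^{-3/4}$, up to logarithms. Ahidar-Coutrix [1] obtained exact laws, uniform in $v$ and $p$, for independent vectors. Dependent real sequences were treated by Sen [20] and Wu [23], among others. Under association, Douge [10] considered $d=1$ and a fixed level. He obtained the exponent $\frac34-\frac1{2(b-1)}$ when $r_k=O(k^{-b})$ with $b>(5+\sqrt{17})/2$.

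The related empirical central limit theorem for real associated sequences was proved by Yu [24] and by Shao and Yu [21], and then by Louhichi [16] for $b>4$. Demichev [9] lowered the exponent under an additional stochastic monotonicity assumption. For multivariate dependent data, the usual arguments combine moment inequalities with a union bound, so the decay they require grows with the dimension or the entropy; see [2, 7, 11]. Recent results under geometric strong mixing are in [6].

Our aim is to show that, under association, a higher dimension requires no faster decay and causes no loss in the exponent. If $b>2$ and the projections have uniformly bounded densities, then for every fixed $d$ and every $\varepsilon>0$,
$$\sup_{v,p}|R_n(v,p)|=O(n^{-\rho+\varepsilon})\quad\text{a.s.},\qquad \rho=\begin{cases}1-\dfrac1b,&2<b\le3,\\[2mm]\dfrac34-\dfrac1{4b},&b\ge3.\end{cases}$$
A finite-sample version allows $d$ to be a small multiple of $\log n$. Both branches of $\rho$ are optimal, and the representation can fail at $b=2$.

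If $X_n$ is a vector of risks, then $\xi(v,p)$ is the Value-at-Risk of the portfolio $v$. Since the portfolio is usually chosen from the same data, a representation for one fixed $v$ is not enough. Uniformity over a multiparameter family is also what gives the rate for the regression quantiles of Koenker and Bassett [15].

The proof replaces the union bound by a counting argument. A function with a large sum over a block of observations must have large sums over two separated sub-blocks. The number of functions that are large on both can be read from maxima over random subfamilies. The Lipschitz constant of such a maximum does not depend on the size of the family, so covariances control it. Iteration reduces the number of large sums to zero.

Association is meant in the sense of Esary, Proschan and Walkup [12]: any two bounded, coordinatewise nondecreasing functions of finitely many of the variables $X_{n,j}$ have nonnegative covariance. We refer to [5] for the general theory. The known results that we use are stated in the Appendix.

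## 2. Main results

We use the following assumptions.

**(A.1)** There is $b_0\ge1$ such that $r_k\le b_0k^{-b}$ for all $k\ge1$.

**(A.2)** $\mathcal V$ is a subset of $[-1,1]^d$. There is $M_0\ge1$ such that $E|X_{1,j}|\le M_0$ for all $j$, and $F_v$ has a density $f_v\le M_0$ for all $v\in\mathcal V$.

**(A.3)** $\mathcal T$ is a subset of $\mathcal V\times(0,1)$. There is $a\in(0,1]$ such that, for $(v,p)\in\mathcal T$ and $\xi=\xi(v,p)$, we have $f_v(\xi)\ge a$ and $|f_v(t)-f_v(\xi)|\le|t-\xi|/a$ for all $t$.

For $b\ge2$ put
$$\nu=\max\Big\{1-\frac b4,\frac1{b+1}\Big\},\qquad \kappa=\frac{1-2\nu}{1-\nu}=\min\Big\{2-\frac4b,1-\frac1b\Big\},\qquad\rho=\frac12+\frac\kappa4 .$$
If $b>2$, then $\nu<\frac12$ and $0<\kappa<1$.

We write $Pg=Eg(X_1)$, $S_A(g)=\sum_{i\in A}(g(X_i)-Pg)$ and $S_n=S_{\{1,\dots,n\}}$. The $\ell^1$ norm is denoted by $|x|$, and all Lipschitz constants refer to it. Positive constants $c,C$ may vary from line to line. Probabilities are outer probabilities where necessary.

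For $g:\mathbb R^d\to[-1,1]$ and $w>0$, let
$$g^w(x)=\sup_y\{g(y)-|x-y|/w\},\qquad g_w=-(-g)^w .$$
These are the least majorant and the greatest minorant of $g$ with Lipschitz constant $1/w$. Fix $M\ge1$, and let $\mathcal R$ be the set of Borel functions $g:\mathbb R^d\to[-1,1]$ such that
$$P(g^w-g_w)\le Mw\quad\text{for all }w>0 .$$
This is a bounded variation condition in the spirit of Keller [13]. For a class $\mathcal G$, let $N(\delta,\mathcal G)$ be the least number of subclasses, called *cells*, that cover $\mathcal G$ and are such that the pointwise infimum $l$ and supremum $u$ of each cell satisfy
$$P(u^w-l_w)\le Mw\quad\text{for all }w\ge\delta. \tag{1}$$
Smooth brackets of a similar kind are used in [7].

The first theorem says that, above the level $n^\nu$, the supremum of the sums is hardly larger than their individual mean absolute values.

**Theorem 2.1.** *Assume (A.1) with $b>2$, and let $0<\varepsilon<1$. There are $c,C>0$, depending only on $\varepsilon,b,b_0,M$, with the following property. If $\mathcal G\subset\mathcal R$, $\log N(1/n,\mathcal G)\le c\log^2n$ and*
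$$\lambda\ge\max\Big\{n^\nu,\ \sup_{g\in\mathcal G}\max_{k\le n}E|S_k(g)|\Big\},$$
*then*
$$\mathbb P\Big(\max_{k\le n}\sup_{g\in\mathcal G}|S_k(g)|>n^\varepsilon\lambda\Big)\le Cn^{-\varepsilon/4}\Big(\frac{n^\nu}\lambda\Big)^4 .$$

**Theorem 2.2.** *Assume (A.1) with $b>2$, and let $\mathcal G\subset\mathcal R$.*

*(i) For $0<\varepsilon<1$ there are $c,C>0$, depending only on $\varepsilon,b,b_0,M$, such that if $\log N(1/n,\mathcal G)\le c\log^2n$ and $n^{-1/2}\le h\le1$, then*
$$\mathbb P\Big(\max_{k\le n}\ \sup_{g,g'\in\mathcal G,\ P|g-g'|\le h}|S_k(g-g')|>n^{1/2+\varepsilon}h^{\kappa/2}\Big)\le Cn^{-\varepsilon/8}.$$

*(ii) If $N(\delta,\mathcal G)=O(\delta^{-\gamma})$ as $\delta\to0$ for some $\gamma>0$, then $n^{-1/2}S_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process with covariance*
$$\Gamma(g,g')=\mathrm{Cov}(g(X_1),g'(X_1))+\sum_{k\ge2}\big[\mathrm{Cov}(g(X_1),g'(X_k))+\mathrm{Cov}(g(X_k),g'(X_1))\big].$$

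**Theorem 2.3.** *Assume (A.1) with $b>2$, and (A.2). Let $0<\varepsilon<1$.*

*(i) There are $c,C>0$, depending only on $\varepsilon,b,b_0,M_0$, such that for $d\le c\log n$,*
$$\mathbb P\Big(\max_{n/2\le k\le n}\ \sup_{v\in\mathcal V,\ 0<p<1}|R_k(v,p)|>n^{-\rho+\varepsilon}\Big)\le Cn^{-c}.$$
*In particular, for fixed $d$, $\sup_{v,p}|R_n(v,p)|=O(n^{-\rho+\varepsilon})$ almost surely.*

*(ii) If $d$ is fixed and (A.3) holds, then almost surely, uniformly in $(v,p)\in\mathcal T$,*
$$\xi_n(v,p)-\xi(v,p)=\frac{p-F_{n,v}(\xi(v,p))}{f_v(\xi(v,p))}+O(n^{-\rho+\varepsilon}).$$

*(iii) Suppose in addition that the pairs $\big(F_v(\langle v,X_1\rangle),F_v(\langle v,X_k\rangle)\big)$, $k\ge2$, $v\in\mathcal V$, have densities bounded by $M_0$. Then (i) and (ii) hold with $\rho$ replaced by $\min\{1-\frac1b,\frac34\}$.*

For regression quantiles we fix $d$ and $p$ and make the following assumption.

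**(A.4)** $Y_i=y(X_i)\in\mathbb R$ and $Z_i=z(X_i)\in\mathbb R^q$, where $y$ and $z$ are Lipschitz, and $Z_1$ has moments of all orders. There is $\beta_0$ with $E[Z_1(p-\mathbf 1\{Y_1\le\langle Z_1,\beta_0\rangle\})]=0$. Given $Z_1$, the variable $Y_1$ has a density $f(\cdot\,|Z_1)$ bounded by a constant $M_1$, and
$$|f(t|Z_1)-f(\langle Z_1,\beta_0\rangle|Z_1)|\le M_1|t-\langle Z_1,\beta_0\rangle|\quad\text{for all }t.$$
The matrix $\Sigma=E[f(\langle Z_1,\beta_0\rangle|Z_1)Z_1Z_1^\top]$ is positive definite.

**Theorem 2.4.** *Assume (A.1) with $b>2$, and (A.4). Let $\hat\beta_n$ be any minimizer of $\sum_{i\le n}(Y_i-\langle Z_i,\beta\rangle)(p-\mathbf 1\{Y_i\le\langle Z_i,\beta\rangle\})$. Then, for every $\varepsilon>0$, almost surely*
$$\hat\beta_n-\beta_0=\Sigma^{-1}\frac1n\sum_{i=1}^nZ_i\big(p-\mathbf 1\{Y_i\le\langle Z_i,\beta_0\rangle\}\big)+O(n^{-\rho+\varepsilon}).$$

**Theorem 2.5.** *For every $b\ge2$ there are a constant $c>0$ and a stationary associated sequence of uniform $(0,1)$ variables satisfying (A.1) such that the remainder of the sample median obeys*
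$$\limsup_{n\to\infty}\mathbb P\big(R_n(1,\tfrac12)>c\,n^{-\rho}\big)>0 .$$
*In particular, for $b=2$ this remainder is not $o_P(n^{-1/2})$.*

**Remark 1.** Appending independent i.i.d. uniform coordinates to the sequence in Theorem 2.5 shows that $\rho$ and the condition $b>2$ are optimal in Theorem 2.3(i) and (ii), in every fixed dimension. Taking $Z_i=1$ shows the same for Theorem 2.4. Under the extra condition of Theorem 2.3(iii), the exponent $\frac34$ of the independent case is reached for all $b\ge4$. We do not determine the logarithmic factors hidden in $n^\varepsilon$, nor whether the restriction $d\le c\log n$ is necessary.

**Remark 2.** By the bound (8) below, Theorem 2.2(ii) applies to the half-spaces with normals in $\mathcal V$ whenever $d$ is fixed, $b>2$, and (A.1) and (A.2) hold. If (A.3) also holds, it follows that $\sqrt n(\xi_n-\xi)$ has a Gaussian limit in $\ell^\infty(\mathcal T)$.

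**Remark 3.** Theorems 2.1–2.4 use association only through Lemma A1. They therefore hold for any stationary sequence satisfying the conclusion of that lemma with coefficients $r_k$ as in (A.1).

## 3. Proofs of main results

The envelopes $g^w$ and $g_w$ take values in $[-1,1]$. The first is nondecreasing in $w$ and the second is nonincreasing. Their extremal property gives three facts.

* **(F1)** For a cell satisfying (1), $l_\delta$ and $u^\delta$ belong to $\mathcal R$, and $P(u^\delta-l_\delta)\le M\delta$. Indeed, these functions equal their own envelopes for $w\le\delta$, and they lie between $l_w$ and $u^w$ for $w\ge\delta$.
* **(F2)** $\mathcal R$ is convex and symmetric. Any class of functions $(g-g')/2$ with $g,g'\in\mathcal G$ can be covered by $N(\delta,\mathcal G)^2$ cells.
* **(F3)** If $N(\delta,\mathcal G)<\infty$ for every $\delta>0$, then $\mathcal G\subset\mathcal R$.

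The proof of Theorem 2.1 rests on the next lemma, whose bound does not involve the size of $\mathcal H$. Detecting an intersection through maxima over random subsets is an idea related to Broder's min-wise hashing [4].

**Lemma 3.1.** *Let $B,B'$ be disjoint finite sets of indices and let $\mathcal H$ be a finite set. For $g\in\mathcal H$, let $\alpha_g$ and $\alpha'_g$ be $\omega$-Lipschitz, $[0,1]$-valued functions of $(X_i)_{i\in B}$ and $(X_i)_{i\in B'}$ respectively. Put*
$$D=\{g:\alpha_g>0\},\quad D'=\{g:\alpha'_g>0\},\quad I=\#\{g:\alpha_g=\alpha'_g=1\},\quad q=\max_g\mathbb P(\alpha'_g>0).$$
*Then, for every $t>0$,*
$$E\big[tI\,\mathbf 1\{t|D|\le1,\ t|D'|\le1\}\big]\le e^2\Big(q\,E\min\{1,t|D|\}+2\omega^2\sum_{i\in B,\,j\in B'}r_{|i-j|}\Big).$$

**Proof.** Let $R$ be a random subset of $\mathcal H$, independent of the data, containing each element independently with probability $1-e^{-t}$. Let $\varphi_R(\alpha)=\max_{g\in R}\alpha_g$, with $\max\emptyset=0$. Averaging over $R$ only, define
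$$\mathcal K(\alpha,\alpha')=E_R[\varphi_R(\alpha)\varphi_R(\alpha')]-E_R\varphi_R(\alpha)\,E_R\varphi_R(\alpha').$$
Put $D_x=\{g:\alpha_g>x\}$ and $D'_y=\{g:\alpha'_g>y\}$. Since $1-\varphi_R(\alpha)=\int_0^1\mathbf 1\{R\cap D_x=\emptyset\}\,dx$,
$$\mathcal K(\alpha,\alpha')=\int_0^1\!\!\int_0^1\Big(e^{-t|D_x\cup D'_y|}-e^{-t|D_x|-t|D'_y|}\Big)dx\,dy .$$
With $z=|D_x\cap D'_y|$, the integrand equals both $e^{-t|D_x|-t|D'_y|}(e^{tz}-1)$ and $e^{-t|D_x\cup D'_y|}(1-e^{-tz})$. The first expression gives
$$\mathcal K(\alpha,\alpha')\ge tI\,e^{-t|D|-t|D'|}. \tag{2}$$

The second expression is at most $tz\,e^{-t|D_x|}$. Let $\alpha^*$ be a copy of $\alpha'$ independent of $\alpha$. For the pair $(\alpha,\alpha^*)$ we have $E[z\mid\alpha]\le q|D_x|$. As $se^{-s}\le\min\{1,s\}$,
$$E\mathcal K(\alpha,\alpha^*)\le q\,E\min\{1,t|D|\}. \tag{3}$$

Finally, maxima and averages of $\omega$-Lipschitz functions are $\omega$-Lipschitz. Applying Lemma A1 to each of the two terms of $\mathcal K$ gives
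$$E\mathcal K(\alpha,\alpha')-E\mathcal K(\alpha,\alpha^*)\le2\omega^2\sum_{i\in B,\,j\in B'}r_{|i-j|}.$$
Together with (2) and (3), this proves the lemma. ∎

**Proof of Theorem 2.1.** Since $|S_k(g)|\le2n$, we may assume $\lambda\le2n$. By enlarging $C$, we may then assume that $n$ is large.

*Step 1: a finite class and a tree of blocks.* Let $\mathcal H\subset\mathcal R$ consist of the functions $u^{1/n}$ and $-l_{1/n}$ attached to the cells with $\delta=1/n$. Then $|\mathcal H|\le2N(1/n,\mathcal G)$. By (F1), for $k\le n$,
$$\sup_{g\in\mathcal G}|S_k(g)|\le\max_{g\in\mathcal H}S_k(g)+M,\qquad\max_{g\in\mathcal H}E|S_k(g)|\le\lambda+2M\le3M\lambda. \tag{4}$$

Put $K=\lceil4^{8/\varepsilon}\rceil$ and $G=n^{\varepsilon/2}$, and define the integer $H$ by $K^{H-1}<n\le K^H$. For $0\le\ell\le H$, divide $\{1,\dots,K^H\}$ into consecutive *blocks of level $\ell$*, each of length $K^\ell$. A block of positive level is the union of its $K$ children. For a block $A$ and $g\in\mathcal H$, set
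$$T_A(g)=\sum_{i\in A}\big(g^{\lambda/|A|}(X_i)-Pg\big).$$
This is a $(|A|/\lambda)$-Lipschitz function of $(X_i)_{i\in A}$, and
$$S_A(g)\le T_A(g)\le2|A|,\qquad T_A(g)\le\sum_{B\text{ child of }A}T_B(g),\qquad E\,T_A(g)^+\le4KM\lambda. \tag{5}$$
The second inequality holds because $g^w$ is nondecreasing in $w$. The third follows from $E|S_A(g)|\le3KM\lambda$ and $E(T_A(g)-S_A(g))\le M\lambda$.

For $j\ge0$, let $\Lambda_j=4K^{j+1}MG\lambda$. For a block $A$ of level $\ell$, put
$$\mathcal D_j(A)=\{g\in\mathcal H:T_A(g)>4^\ell\Lambda_j\}.$$
By (5) and Markov's inequality, $\mathbb P(g\in\mathcal D_j(A))\le1/G$ for each $g$.

*Step 2: a large sum has two separated large parts.* A *pair of level $\ell$* will mean two nonadjacent blocks of level $\ell$ with the same parent. We claim that if $g\in\mathcal D_{j+1}(A)$, then $A$ contains a pair $\{B,B'\}$, of some level $\ell$, with
$$\min\{T_B(g),T_{B'}(g)\}\ge2\cdot4^\ell\Lambda_j. \tag{6}$$
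Take a minimal block $A'\subset A$ with $g\in\mathcal D_{j+1}(A')$. Its level is positive because $\Lambda_0>2$; call it $\ell+1$. By minimality, each child $B$ satisfies $T_B(g)\le4^\ell\Lambda_{j+1}$. If at most two children had $T_B(g)\ge2\cdot4^\ell\Lambda_j$, then (5) would give
$$T_{A'}(g)\le2\cdot4^\ell\Lambda_{j+1}+2K4^\ell\Lambda_j=4^{\ell+1}\Lambda_{j+1},$$
a contradiction. So there are three such children, and two of them are nonadjacent.

*Step 3: counting.* Let $m$ be the least integer with $G^m\ge|\mathcal H|n^6$, and put $t_j=G^{j-m}$ for $0\le j\le m$. By stationarity,
$$a_j(\ell)=E\min\{1,t_j|\mathcal D_j(A)|\}$$
is the same for all blocks $A$ of level $\ell$.

Fix $j<m$ and a pair $\{B,B'\}$ of level $\ell$, and write $L=K^\ell<n$. Let $I$ be the number of $g\in\mathcal H$ satisfying (6). If $L<\lambda$, then $I=0$ by (5). Otherwise, apply Lemma 3.1 with $t=t_j$,
$$\alpha_g=\min\Big\{1,\Big(\frac{T_B(g)}{4^\ell\Lambda_j}-1\Big)^+\Big\},$$
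and $\alpha'_g$ defined in the same way from $B'$. Here $D=\mathcal D_j(B)$, $D'=\mathcal D_j(B')$, $q\le1/G$ and $\omega\le L/(G\lambda^2)$. The sum of covariances is at most $b_0L^{2-b}$. Each of the events $t_j|D|>1$ and $t_j|D'|>1$ has probability at most $a_j(\ell)$. Since $t_{j+1}=Gt_j$, we obtain
$$E\min\{1,t_{j+1}I\}\le(2+e^2)a_j(\ell)+2e^2b_0\frac{L^{4-b}}{G\lambda^4}.$$

We have $L^{3-b}\le n^{4\nu-1}$. For $b\le3$ this follows from $L\le n$, and for $b\ge3$ it follows from $L\ge\lambda\ge n^\nu$. Hence, for every pair,
$$E\min\{1,t_{j+1}I\}\le10a_j(\ell)+K^\ell\Theta,\qquad\Theta=\frac{15b_0}{Gn}\Big(\frac{n^\nu}\lambda\Big)^4 .$$

A block of level $\ell$ contains at most $K^{1+\ell-\ell'}$ pairs of level $\ell'<\ell$. By Step 2 and the subadditivity of $s\mapsto\min\{1,s\}$,
$$a_{j+1}(\ell)\le\sum_{\ell'<\ell}K^{1+\ell-\ell'}\big(10a_j(\ell')+K^{\ell'}\Theta\big).$$
Thus $\Phi_j=\Theta+\max_\ell(2K)^{-\ell}a_j(\ell)$ satisfies $\Phi_{j+1}\le11K\Phi_j$. Also $\Phi_0\le\Theta+n^{-6}\le3\Theta$, because $\lambda\le2n$. Therefore $\Phi_m\le3(11K)^m\Theta$.

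*Step 4: conclusion.* The choice of $K$ gives $4^H\le4n^{\varepsilon/8}$. Moreover $m\le1+\frac2\varepsilon(c\log n+7)$, so $(11K)^m\le Cn^{\varepsilon/8}$ if $c$ is small enough. Since $t_m=1$,
$$\mathbb P\big(\mathcal D_m(A)\ne\emptyset\text{ for some block }A\big)\le\sum_{\ell=0}^HK^{H-\ell}a_m(\ell)\le K^H2^{H+1}\Phi_m\le Cn^{-\varepsilon/4}\Big(\frac{n^\nu}\lambda\Big)^4 .$$
Each set $\{1,\dots,k\}$ with $k\le n$ is a disjoint union of blocks, at most $K$ of each level. Outside the event above, (5) therefore gives, for all $g\in\mathcal H$ and $k\le n$,
$$S_k(g)\le2K4^H\Lambda_m\le Cn^{3\varepsilon/4}\lambda .$$
In view of (4), the theorem follows. ∎

Three lemmas are needed for Theorem 2.2. In all of them (A.1) holds with $b>2$, and the constants do not depend on $d$. The first is a version for $\mathcal R$ of Demichev's estimate [8] for covariances of indicators.

**Lemma 3.2.** *For $g,g'\in\mathcal R$ and $k\ge1$,*
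$$|\mathrm{Cov}(g(X_1),g'(X_{k+1}))|\le Ck^{-b/2}\log(2k).$$

**Proof.** Put $\psi_0=1+g_1$ and $\psi_j=g_{2^{-j}}-g_{2^{1-j}}$ for $j\ge1$. These functions are nonnegative and $2^{j+1}$-Lipschitz, and $P\psi_j\le2M2^{-j}$. Define $\psi'_l$ from $g'$ in the same way. Nonnegativity and Lemma A1 give
$$\mathrm{Cov}(\psi_j(X_1),\psi'_l(X_{k+1}))\ge-C\min\{2^{-j-l},2^{j+l}k^{-b}\}.$$
For each $j$, the sum of these minima over $l$ is at most $4k^{-b/2}$.

Take $J=\lceil\frac b2\log_2k\rceil$. The functions $\sum_{j\le J}\psi_j$ and $\sum_{l\le J}\psi'_l$ are bounded by $2$. In $L^1(P)$ they are within $Mk^{-b/2}$ of $1+g$ and $1+g'$ respectively. Hence the covariance in the lemma is at least $-C(J+1)k^{-b/2}$. Replacing $g'$ by $-g'$ gives the upper bound. ∎

In particular, the series defining $\Gamma$ converges absolutely, and $ES_A(g)^2\le C|A|$ for all $g\in\mathcal R$ and all finite $A$.

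**Lemma 3.3.** *Let $0<\kappa'<\kappa$. If $g\in\mathcal R$, $P|g|\le h$ and $n^{-1/2}\le h\le1$, then*
$$\max_{k\le n}ES_k(g)^2\le Cnh^{\kappa'} .$$

**Proof.** Let $L=\lfloor h^{-1/(1-\nu)}\rfloor$, so that $1\le L\le n$. For $k\le m\le L$ we have $E|S_k(g)|\le2mh\le2m^\nu$. Apply Theorem 2.1 to the class $\{g\}$ with sample size $m$. It gives $\mathbb P(|S_m(g)|>tm^{\nu+\varepsilon})\le Ct^{-4}$ for $t\ge2$. Hence $ES_m(g)^2\le CL^{2\nu+2\varepsilon}$ for all $m\le L$.

Now let $k\le n$. Cut $\{1,\dots,k\}$ into at most $2n/L$ intervals of length $L$, the last one possibly shorter. Use the Cauchy–Schwarz inequality for equal or adjacent intervals, and Lemma 3.2 for the others. Since $1-\frac b2\le2\nu-1$,
$$ES_k(g)^2\le CnL^{2\nu-1+2\varepsilon}+Cn\sum_{j>L}j^{-b/2}\log(2j)\le CnL^{2\nu-1+2\varepsilon}.$$
As $\kappa=(1-2\nu)/(1-\nu)$, it remains to take $\varepsilon$ small. ∎

The third lemma follows Newman's characteristic function method [17].

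**Lemma 3.4.** *There is $\tau\in(0,1)$ such that, for all $g\in\mathcal R$, $s\in\mathbb R$ and $n\ge1$,*
$$\big|Ee^{\mathrm isS_n(g)/\sqrt n}-e^{-s^2\Gamma(g,g)/2}\big|\le C(1+|s|^3)n^{-\tau}.$$

**Proof.** Put $\zeta=(b-2)/(2b+3)$, and
$$L=\lfloor n^{1-\zeta}\rfloor,\qquad L'=\lfloor n^{1-2\zeta}\rfloor,\qquad Q=\lfloor n/(L+L')\rfloor,\qquad w=n^{-1/2-\zeta}.$$
Choose $Q$ intervals of length $L$ in $\{1,\dots,n\}$, separated by gaps of length $L'$. They omit at most $Cn^{1-\zeta}$ indices. Discarding these indices changes the characteristic function by at most $C|s|n^{-\zeta/2}$.

Replacing $g$ by $g^w$ changes it by at most $2M|s|w\sqrt n=2M|s|n^{-\zeta}$. Apply Lemma A1 to real and imaginary parts, one interval at a time. It shows that making the $Q$ sums of $g^w$ independent costs at most
$$4b_0s^2nw^{-2}(L')^{-b}\le Cs^2n^{-\zeta}.$$
We then return from $g^w$ to $g$, at the same cost as before. This leaves $\big(Ee^{\mathrm isS_L(g)/\sqrt n}\big)^Q$.

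Theorem 2.1 for $\{g\}$, with $\lambda=t\sqrt L$, $t\ge C$ and $\varepsilon=\zeta/12$, gives $E|S_L(g)|^3\le CL^{3/2+\zeta/4}$. Since $\zeta<\frac b2-1$ and $\min\{k,L\}\le k^\zeta L^{1-\zeta}$, Lemma 3.2 gives
$$|ES_L(g)^2-L\Gamma(g,g)|\le CL^{1-\zeta}.$$
Taylor's formula, applied to each of the $Q$ factors, now yields
$$\Big|\big(Ee^{\mathrm isS_L(g)/\sqrt n}\big)^Q-e^{-s^2QL\Gamma(g,g)/(2n)}\Big|\le Cs^2L^{-\zeta}+C|s|^3n^{-\zeta/4}.$$
Finally $|QL/n-1|\le Cn^{-\zeta}$, so $\tau=\zeta/4$ works. ∎

**Proof of Theorem 2.2.** (i) We may assume that $n$ is large. Consider the functions $(g-g')/2$ with $g,g'\in\mathcal G$ and $P|g-g'|\le h$. Their covering number is controlled by (F2). By Lemma 3.3, their sums satisfy $E|S_k|\le Cn^{1/2+\varepsilon/4}h^{\kappa/2}$ for $k\le n$. Also
$$n^{1/2}h^{\kappa/2}\ge n^{1/2-\kappa/4}\ge n^\nu .$$
Apply Theorem 2.1 with $\varepsilon/2$ in place of $\varepsilon$ and $\lambda=\frac12n^{1/2+\varepsilon/2}h^{\kappa/2}$.

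(ii) Since $\mathcal R$ is convex and symmetric, Lemma 3.4 gives convergence of the finite-dimensional distributions.

Let $g\in\mathcal R$ and $P|g|\le h$. Letting $n\to\infty$ in Lemma 3.3 gives $\Gamma(g,g)\le Ch^{\kappa/2}$. Take a smooth $\psi$ with $\mathbf 1_{[-1,1]}\le\psi\le\mathbf 1_{[-2,2]}$. Fourier inversion of $\psi(\cdot/x)$ and Lemma 3.4 show that, for $0<x\le1$,
$$\mathbb P(|S_n(g)|>2x\sqrt n)\le2\exp(-cx^2h^{-\kappa/2})+Cx^{-3}n^{-\tau}. \tag{7}$$

For $g\in\mathcal G$, let $\Pi_jg$ be a fixed representative of a cell containing $g$ at $\delta=2^{-j}$. Then $P|g-\Pi_jg|\le M2^{-j}$. There are at most $C4^{j\gamma}$ functions $(\Pi_jg-\Pi_{j-1}g)/2$. Apply (7) to each of them with $x=2^{-j\kappa/8}$. Choose $J$ so that $2^J\le n^{\tau/(4\gamma+2)}<2^{J+1}$. For fixed $j_0$ we obtain
$$\mathbb P\Big(\sup_g|S_n(\Pi_Jg-\Pi_{j_0}g)|>4\sqrt n\sum_{j>j_0}2^{-j\kappa/8}\Big)\le C\sum_{j>j_0}4^{j\gamma}e^{-c2^{j\kappa/4}}+Cn^{-\tau/2}.$$
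Part (i), with $h=M2^{-J}$ and $\varepsilon$ small, gives $\sup_g|S_n(g-\Pi_Jg)|=o_P(\sqrt n)$. Consequently, for every $\eta>0$,
$$\lim_{j_0\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_g|S_n(g-\Pi_{j_0}g)|>\eta\sqrt n\Big)=0 .$$
Lemma A3 completes the proof. ∎

**Proof of Theorem 2.3.** Let $\mathcal G$ be the class of functions $\mathbf 1\{\langle v,\cdot\rangle\le t\}$ with $v\in\mathcal V$ and $t\in[-\infty,\infty]$. It contains the zero function. We first show that, with $M=6M_0$,
$$N(\delta,\mathcal G)\le\frac2\delta\Big(\frac{3dM_0}{\delta^2}\Big)^d,\qquad0<\delta\le1. \tag{8}$$

Put $\chi=\delta^2/(dM_0)$. Cover $\mathcal V$ by at most $(3/\chi)^d$ cubes of side $\chi$, and choose a point $v'\in\mathcal V$ in each. Cut $[-\infty,\infty]$ into at most $2/\delta$ intervals $[t',t'']$ with $F_{v'}(t'')-F_{v'}(t')\le\delta$. A cube together with one of its intervals defines a cell.

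For such a cell, $0\le l_w\le u^w\le1$, and $u^w(x)=l_w(x)$ unless
$$t'-w-\chi|x|\le\langle v',x\rangle\le t''+w+\chi|x| .$$
Since $\mathbb P(\chi|X_1|>\delta)\le\delta$, we get, for $w\ge\delta$,
$$P(u^w-l_w)\le2\delta+2M_0(w+\delta)\le Mw .$$
This proves (8). Hence $\mathcal G\subset\mathcal R$ by (F3), and the entropy condition of Theorem 2.2(i) holds when $d\le c\log n$ with $c$ small.

(i) We may assume that $n$ is large. Put $\varepsilon'=\varepsilon/4$, $h=n^{-1/2+2\varepsilon'}$ and $\Delta_{k,v}=F_{k,v}-F_v$. Apply Theorem 2.2(i) with $\varepsilon'$, once with the value $1$ and once with this $h$. Outside an event of probability $Cn^{-\varepsilon'/8}$, we have, for all $n/2\le k\le n$ and $v\in\mathcal V$,
$$\sup_t|\Delta_{k,v}(t)|\le2n^{-1/2+\varepsilon'}<h, \tag{9}$$
$$\sup_{|F_v(t)-F_v(s)|\le h}|\Delta_{k,v}(t)-\Delta_{k,v}(s)|\le n^{-\rho+\varepsilon}. \tag{10}$$

We now use the classical reduction to increments, in a form that allows ties (see [1]). Write $\xi=\xi(v,p)$ and $\hat\xi=\xi_k(v,p)$. From $F_{k,v}(\hat\xi-)\le p\le F_{k,v}(\hat\xi)$ and the continuity of $F_v$,
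$$\Delta_{k,v}(\hat\xi-)\le p-F_v(\hat\xi)\le\Delta_{k,v}(\hat\xi). \tag{11}$$
By (9), $|F_v(\hat\xi)-F_v(\xi)|<h$. By (11), $R_k(v,p)$ lies between $\Delta_{k,v}(\xi)-\Delta_{k,v}(\hat\xi)$ and $\Delta_{k,v}(\xi)-\Delta_{k,v}(\hat\xi-)$. So (10) gives the stated inequality. The almost sure bound follows from the Borel–Cantelli lemma along $n=2^j$.

(ii) By (9), (11) and the Borel–Cantelli lemma, almost surely $|F_v(\xi_n)-p|=O(n^{-1/2+\eta})$ uniformly in $(v,p)$, for any $\eta>0$. Under (A.3), $f_v\ge a/2$ within distance $a^2/2$ of $\xi$. Hence $|\xi_n-\xi|=O(n^{-1/2+\eta})$ uniformly on $\mathcal T$, and then
$$F_v(\xi_n)-p=f_v(\xi)(\xi_n-\xi)+O(n^{-1+2\eta}).$$
Take $\eta=1/8$ and combine this with (i).

(iii) For $b\le3$ there is nothing to prove. Let $b>3$ and $\kappa^*=\min\{1,2-4/b\}$. Let $g=\mathbf 1\{s<\langle v,\cdot\rangle\le t\}$ with $Pg\le h$. The density assumption and Lemma 3.2 bound its covariance at lag $k$, in absolute value, by $C\min\{h^2,k^{-b/2}\log(2k)\}$. Summing over the lags,
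$$\max_{k\le n}ES_k(g)^2\le Cnh^{\kappa^*}\log(2/h).$$
Apply Theorem 2.1 with $\varepsilon'$ to the functions $g/2$, taking $\lambda=n^{1/2+\varepsilon'}h^{\kappa^*/2}\ge n^{1/4}\ge n^\nu$. This gives (10) with $\rho$ replaced by $\frac12+\frac{\kappa^*}4$. The rest of the proof is unchanged. ∎

**Proof of Theorem 2.4.** Here $\|\cdot\|$ is the Euclidean norm and $\varepsilon>0$ is small. The vector
$$\Psi_n(\beta)=\frac1n\sum_{i\le n}Z_i\big(\mathbf 1\{Y_i\le\langle Z_i,\beta\rangle\}-p\big)$$
is a subgradient at $\beta$ of $1/n$ times the convex function minimized by $\hat\beta_n$. By (A.4),
$$E\Psi_n(\beta)=\Sigma(\beta-\beta_0)+O(\|\beta-\beta_0\|^2).$$

Fix $n$ and a coordinate $j$. Let $\bar z$ be the truncation of $n^{-\varepsilon}z_j$ to $[-1,1]$. Let $\mathcal G$ consist of $0$ and the functions
$$g_\beta=\bar z\,\big(\mathbf 1\{y\le\langle z,\beta\rangle\}-p\big),\qquad\|\beta-\beta_0\|\le1 .$$
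Consider a cell $\{g_\beta:\|\beta-\beta'\|\le\delta\}$ and let $w\ge\delta$. Only points within distance $2w$ of $x$ matter in the definition of $u^w(x)$ and $l_w(x)$. Suppose that
$$|y(x)-\langle z(x),\beta'\rangle|>Cw+\delta\|z(x)\| .$$
Then the indicator has the same value at all these points and for all $\beta$ in the cell, so $u^w(x)-l_w(x)\le Cw$. The remaining $x$ have probability at most $Cw$, because the conditional density is bounded. Thus $N(\delta,\mathcal G)\le C\delta^{-q}$ for $\delta\le1$, with $C$ and $M$ independent of $n$. Also $P|g_\beta-g_{\beta_0}|\le C\|\beta-\beta_0\|$.

Since $Z_1$ has all moments, the truncation affects one of $Z_1,\dots,Z_n$ with probability $O(1/n)$, and it changes $E\Psi_n$ by $O(1/n)$. Apply Theorem 2.2(i) with $h=1$ and with $h=Cn^{-1/2+3\varepsilon}$, and use the Borel–Cantelli lemma along powers of two. Almost surely, $\|\Psi_n(\beta_0)\|=O(n^{-1/2+2\varepsilon})$ and
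$$\Psi_n(\beta)=\Sigma(\beta-\tilde\beta_n)+O(n^{-\rho+4\varepsilon}),\qquad\tilde\beta_n=\beta_0-\Sigma^{-1}\Psi_n(\beta_0),$$
uniformly on the ball $\|\beta-\beta_0\|\le n^{-1/2+3\varepsilon}$.

We finish with the usual convexity argument (compare [18, 19]). For large $n$, this ball contains the sphere $\|\beta-\tilde\beta_n\|=n^{-\rho+5\varepsilon}$, and $\langle\Psi_n(\beta),\beta-\tilde\beta_n\rangle>0$ on the sphere. Let $\beta''$ lie outside the sphere, and let $\beta$ be the point where the segment from $\tilde\beta_n$ to $\beta''$ crosses it. By the subgradient inequality, the objective is strictly larger at $\beta''$ than at $\beta$. Hence $\|\hat\beta_n-\tilde\beta_n\|\le n^{-\rho+5\varepsilon}$. Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎

**Proof of Theorem 2.5.** *Step 1: construction.* Given integers $1=L_0<L_1<\cdots$, put, for $j\ge1$,
$$(\pi_j,w_j)=\begin{cases}\big(\frac12,\frac12L_j^{-b/4}\big),&2\le b\le3,\\[1mm]\big(\frac12L_j^{-b},\frac12\big),&b>3,\end{cases}\qquad h_j=\pi_jw_j,\qquad n_j=\lceil h_j^{-2}\rceil .$$
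In both cases,
$$\pi_jw_j^4\le L_j^{-b},\qquad L_j\le n_j\pi_j,\qquad w_j\sqrt{n_j\pi_jL_j}\ge c\,n_j^{1-\rho}. \tag{12}$$
Let $L_j$ grow so fast that
$$L_j\ge2L_{j-1},\qquad h_j\le L_{j-1}^{-b},\qquad L_{j-1}\le\log n_j,\qquad\sum_{l>j}h_l\le n_j^{-2}.$$

Put $\theta_j=1-1/L_j$. Let $(\eta_i^{(j)})_{i\ge1}$ be the stationary Markov chain on $\{0,1\}$ with $\mathbb P(\eta_i^{(j)}=0)=\pi_j$ which, at each step, keeps its value with probability $\theta_j$ and is otherwise resampled from its stationary law. It is a nondecreasing function of independent uniform variables $W_i$, through $\eta_1=\mathbf 1\{W_1>\pi_j\}$ and
$$\eta_{i+1}=\mathbf 1\{W_{i+1}>(1-\theta_j)\pi_j+\theta_j(1-\eta_i)\}.$$
Take these chains independent of each other and of an i.i.d. uniform sequence $(U_i^{(0)})$.

Define $\phi_j(x,\eta)=x$ for $x\notin(\frac12,\frac12+w_j]$. For $0<s\le w_j$, define
$$\phi_j(\tfrac12+s,0)=\tfrac12+\pi_js,\qquad\phi_j(\tfrac12+s,1)=\tfrac12+h_j+(1-\pi_j)s .$$
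Set $U_i^{(j)}=\phi_j(U_i^{(j-1)},\eta_i^{(j)})$. The map $\phi_j$ is nondecreasing in both arguments. Each step preserves the uniform law, and $E|U_i^{(j)}-U_i^{(j-1)}|\le2h_j$. Thus $X_i=\lim_jU_i^{(j)}$ exists almost surely. The sequence $(X_i)$ is stationary and uniform, and it is associated by Lemma A2. Almost surely, $X_i\le\frac12$ if and only if $U_i^{(0)}\le\frac12$.

*Step 2: covariances.* The transition operator of $(U_i^{(0)},\eta_i^{(1)},\dots,\eta_i^{(j)})$ is a tensor product of self-adjoint operators. On centered functions, these have norms $\theta_0=0,\theta_1,\dots,\theta_j$. Therefore, for $k\ge1$,
$$\big|\mathrm{Cov}\big(g(U_1^{(j)}),g'(U_{k+1}^{(j)})\big)\big|\le\theta_j^k\|g\|_2\|g'\|_2. \tag{13}$$

Write $\phi_j(x,\eta)=m_j(x)+(\eta-1+\pi_j)e_j(x)$. Then $|m_j(x)-x|\le2h_j$ and $0\le e_j\le w_j\mathbf 1_{(1/2,1/2+w_j]}$. Let $r_k^{(j)}$ be the covariance of $U^{(j)}$ at lag $k$. By independence and (13),
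$$\begin{aligned}r_k^{(j)}&=\mathrm{Cov}\big(m_j(U_1^{(j-1)}),m_j(U_{k+1}^{(j-1)})\big)+\pi_j(1-\pi_j)\theta_j^k\,E\big[e_j(U_1^{(j-1)})e_j(U_{k+1}^{(j-1)})\big]\\&\le r_k^{(j-1)}+5h_j\theta_{j-1}^k+\pi_jw_j^4\theta_j^k .\end{aligned}$$
Summing over $j$ and using $L_j\ge2L_{j-1}$, we get
$$r_k\le6\sum_{j\ge1}L_j^{-b}e^{-k/L_j}\le Ck^{-b}.$$
So (A.1) holds.

*Step 3: three estimates.* Fix a large $j$, and drop it from $n,\pi,w,h,L,\theta,\eta$. Put
$$D=\tfrac12-F_{n,1}(\tfrac12),\qquad N_0=\#\{i\le n:\eta_i=0\}.$$
First, the event $E_1=\{h/4\le D\le h/2\}$ depends only on $U^{(0)}$. Its probability is bounded below, by the de Moivre–Laplace theorem.

Second, let $\bar\eta_i=\mathbf 1\{\eta_i=0\}-\pi$. We have $E[\bar\eta_i\mid\eta_{i'}]=\theta^{|i-i'|}\bar\eta_{i'}$. The Markov property gives, for $i_1\le i_2\le i_3\le i_4$,
$$E\bar\eta_{i_1}\bar\eta_{i_2}\bar\eta_{i_3}\bar\eta_{i_4}=\theta^{i_2-i_1+i_4-i_3}E\bar\eta_{i_2}^2\bar\eta_{i_3}^2\le\theta^{i_2-i_1+i_4-i_3}(\pi^2+\pi\theta^{i_3-i_2}).$$
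Since $L\le n\pi$, it follows that
$$\mathrm{Var}\,N_0\ge c\,n\pi L,\qquad E(N_0-n\pi)^4\le48(n\pi L)^2 .$$
Hölder's inequality then gives $E(n\pi-N_0)^+=\frac12E|N_0-n\pi|\ge c\sqrt{n\pi L}$. By the Paley–Zygmund inequality, there is $c_1>0$ such that
$$E_2=\{N_0\le n\pi-c_1\sqrt{n\pi L}\}$$
has probability bounded below. This event is independent of $E_1$.

Third, let
$$\Omega=\sup_{0\le s\le w}\Big|\sum_{i\le n}\mathbf 1\{\eta_i=0\}\big(\mathbf 1\{\tfrac12<U_i^{(j-1)}\le\tfrac12+s\}-s\big)\Big| .$$
By (13), given $\eta$, the increment of this sum over an interval of length $t$ has variance at most $2L_{j-1}N_0t$. The largest increment over any dyadic partition of $[0,w]$ therefore has second moment at most $2L_{j-1}nh$. Sum over the $O(\log n)$ dyadic partitions down to mesh $1/n$, and use monotonicity between the final grid points. This gives
$$E\Omega\le1+C(L_{j-1}nh)^{1/2}\log n=O(n^{1/4}\log^{3/2}n).$$
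As $\rho<\frac34$, we have $\Omega=o_P(n^{1-\rho})$ when $j\to\infty$.

*Step 4: the median.* Let $\delta=c_2n^{-\rho}$ with $0<c_2\le\frac12$. On $E_1$ we have $h/4\le D+\delta\le h$. A variable $U_i^{(j)}$ then lies in $(\frac12,\frac12+D+\delta]$ exactly when $\eta_i=0$ and $U_i^{(j-1)}\in(\frac12,\frac12+(D+\delta)/\pi]$. So, on $E_1\cap E_2$,
$$\begin{aligned}\#\{i\le n:U_i^{(j)}\le\tfrac12+D+\delta\}&\le\frac n2-nD+N_0\frac{D+\delta}\pi+\Omega\\&\le\frac n2+c_2n^{1-\rho}-\frac{c_1}4w\sqrt{n\pi L}+\Omega .\end{aligned}$$
By (12), if $c_2$ is small, this count is less than $n/2$ with probability bounded below. In that case the sample median of $U_1^{(j)},\dots,U_n^{(j)}$ exceeds $\frac12+D+\delta$.

This median differs from $\xi_n(1,\frac12)$ by at most $\sum_{i\le n}|X_i-U_i^{(j)}|$, whose mean is at most $2/n$. Since $R_n(1,\frac12)=\xi_n(1,\frac12)-\frac12-D$, we conclude that
$$\liminf_{j\to\infty}\mathbb P\big(R_{n_j}(1,\tfrac12)>\tfrac12c_2n_j^{-\rho}\big)>0 .\qquad∎$$

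## Appendix A

**Lemma A1** ([5], Theorem 1.5.3, in the present notation). *Let $B,B'$ be disjoint finite sets of indices. If $\varphi$ and $\varphi'$ are Lipschitz with constants $\omega$ and $\omega'$, then*
$$\big|\mathrm{Cov}\big(\varphi((X_i)_{i\in B}),\varphi'((X_j)_{j\in B'})\big)\big|\le\omega\omega'\sum_{i\in B,\,j\in B'}r_{|i-j|}.$$

**Lemma A2** ([12]). *Independent random variables are associated. Association is preserved by coordinatewise nondecreasing maps and by limits in distribution.*

**Lemma A3** ([22], Theorems 1.5.4 and 1.5.6). *Let $\mathbb G_n$ be processes in $\ell^\infty(\mathcal G)$ whose finite-dimensional distributions converge. Suppose that for every $\eta>0$ there is a finite partition $(\mathcal G_i)$ of $\mathcal G$ with*
$$\limsup_n\mathbb P\Big(\max_i\sup_{g,g'\in\mathcal G_i}|\mathbb G_n(g)-\mathbb G_n(g')|>\eta\Big)<\eta .$$
*Then $\mathbb G_n$ converges weakly to a tight limit.*
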